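\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\tr}{{\rm tr}\,}

\title{The traveling salesman problem for flats and half-flats\\ in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a shortest tour or path through $n$ flats (affine subspaces) of a fixed codimension $c\ge2$ in $\RR^d$ can be approximated when $d$ is part of the input. The ratio $O(n^{1-1/c})$ is achievable in polynomial time, while the ratio $n^{1-1/c-\eps}$ is NP-hard for every $\eps>0$. Under the randomized exponential time hypothesis, our ratio is optimal up to a polylogarithmic factor, already in polylogarithmic dimension. The same bounds hold for half-flats. In contrast, flats of any fixed dimension admit a randomized polynomial-time $O(\log^3n)$-approximation. The lower bounds do not use the PCP theorem.

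\medskip
\noindent\textbf{\small Keywords}: Traveling salesman problem with neighborhoods, flats, semidefinite programming, hardness of approximation, moment matrix, evasive set.
\end{abstract}

\section{Introduction}

An instance of the traveling salesman problem (TSP) with neighborhoods~\cite{AH} is a list of $n$ regions in $\RR^d$. The task is to find a shortest closed curve (a \emph{tour}), or a shortest open curve (a \emph{path}), that meets them all. A \emph{flat of codimension $c$} is the solution set of $c$ independent linear equations. A \emph{half-flat} is obtained by adding one linear inequality whose normal is independent of theirs. Lines and rays are the simplest examples.

For lines and rays in the plane, Dumitrescu~\cite{D} obtained small constant ratios in linear time. He enclosed the unknown optimal curve in a rectangle, and searched for the best rectangle by linear programming. He then asked about lines in $3$-space, which have codimension two. Dumitrescu and T\'oth~\cite{DT} gave an $O(\log^3n)$-approximation for lines in any dimension, and extended the rectangle method to hyperplanes. For hyperplanes in fixed dimension there is now an approximation scheme~\cite{AFHS}.

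Antoniadis, Kisfaludi-Bak, Laekhanukit and Vaz~\cite{AKLV} considered flats in general. They proved APX-hardness for every codimension $2\le c\le d-1$. They also ruled out ratios below $2$ for lines in logarithmic dimension, under the Unique Games Conjecture. To our knowledge, no superconstant hardness for flats has been published, and neither has any dimension-independent ratio better than the trivial $O(n)$ for $2\le c\le d-2$.

Here we find the correct exponent for every fixed codimension $c\ge2$. Table~\ref{table} compares the results with earlier ones.

\begin{theorem}\label{T1}
Fix $c\ge2$, and consider TSP tours or paths for $n$ flats of codimension $c$ in $\RR^d$, where $d$ is part of the input.
\begin{itemize}
\item[{\rm(i)}] The ratio $O(n^{1-1/c})$ can be achieved in deterministic polynomial time. The implied constant depends only on $c$.
\item[{\rm(ii)}] For every $\eps>0$, no polynomial-time algorithm achieves the ratio $n^{1-1/c-\eps}$ unless ${\rm P}={\rm NP}$, even if $d\le n^\eps$.
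\item[{\rm(iii)}] Under the randomized exponential time hypothesis, there is a constant $K=K(c)$ such that no polynomial-time algorithm achieves the ratio $n^{1-1/c}/\log^Kn$ for all large $n$, even if $d\le\log^Kn$.
\end{itemize}
All three statements also hold for half-flats.
\end{theorem}

Thus the threshold in codimension two is essentially $\sqrt n$. Taking $c$ large shows that for arbitrary flats, and hence for convex polyhedra, the ratio $n^{1-\eps}$ is NP-hard. The situation is very different if we fix the dimension of the flats instead.

\begin{theorem}\label{T2}
Fix $k\ge1$. Given $n$ flats of dimension at most $k$ in $\RR^d$, where $d$ is part of the input, a TSP tour or path that is $O(\log^3n)$ times as long as the optimal can be computed in randomized polynomial time.
\end{theorem}

The case $k=1$ is the result of~\cite{DT}. Theorem~\ref{T2} covers all flats in a space of fixed dimension, which explains why $d$ grows in our lower bounds.

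\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|c|}\hline
Flats & Old ratio & New ratio & Old hardness & New hardness\\ \hline\hline
fixed codimension $c\ge2$ & $O(n)$ & $O(n^{1-1/c})$ & constant & $n^{1-1/c-\eps}$\\ \hline
arbitrary & $O(n)$ & $-$ & constant & $n^{1-\eps}$\\ \hline
fixed dimension $k\ge2$ & $O(n)$ & $O(\log^3n)$ & constant & $-$\\ \hline
\end{tabular}
\caption{Bounds when $d$ is part of the input. The new hardness results assume ${\rm P}\ne{\rm NP}$. The algorithm in the last row is randomized.}
\label{table}
\end{table}

\paragraph{Preliminaries.}
The input is rational, and regions may repeat. Let $L$ be the length of an optimal path; an optimal tour has length between $L$ and $2L$. We assume that the regions have no common point, which can be tested by linear programming.

We write $[m]=\{1,\dots,m\}$, and $|v|$ for the Euclidean norm. For a matrix $Y$, the operator norm, the Frobenius norm and the $t$th largest singular value are $\|Y\|$, $\|Y\|_F$ and $\sigma_t(Y)$. A \emph{$t$-projection} is a matrix with $t$ orthonormal rows.

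We use two standard bounds. A ball of radius $\rho$ in $\RR^t$ can be covered by $(1+2\rho/\delta)^t$ balls of radius $\delta$. A sum of independent indicator variables with mean at most $m/6$ reaches $m$ with probability at most $2^{-m}$ (the Chernoff bound).

\begin{observation}\label{O1}
If $\sigma_t(Y)\ge\sigma>0$, then there is a $t$-projection that maps every set $\{v:|Yv-y|\le\rho\}$ into a ball of radius $\rho/\sigma$.
\end{observation}

\begin{observation}\label{O2}
Let $P$ be a $t$-projection and let $v$ be uniform in $[0,1]^D$. Then $Pv$ lies in a given ball of radius $\rho$ with probability at most $(2\rho\sqrt D)^t$.
\end{observation}

For the first, take the top $t$ right singular vectors of $Y$ as rows. For the second, the Cauchy--Binet formula gives $t$ columns of $P$ whose determinant is at least $D^{-t/2}$ in absolute value. Given the other coordinates of $v$, the density of $Pv$ is at most $D^{t/2}$.

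The next lemma is needed both for the algorithm and for the NP-hardness proof.

\begin{lemma}\label{Lsign}
Fix $t$ and let $\beta=(12t)^{-t}$. For $D\ge t$ one can compute, in time $D^{O(1)}$, a list $\Omega$ of $D\times t$ matrices with entries $\pm1$ that has the following property. For every $t$-projection $P$ and every matrix $M$, both with $D$ columns, at least a $\beta$ fraction of the $S\in\Omega$ satisfy
$$\sigma_t(PS)\ge\beta\quad\text{and}\quad\|MS\|_F\le\|M\|_F/\beta .$$
\end{lemma}
\begin{proof}
Draw the columns of $S$ independently from a $4$-wise independent space of sign vectors of polynomial size~\cite{ABI}. Consider a column $s$, and let $\nu\in\RR^t$ be a unit vector orthogonal to the previous columns of $PS$. The variable $\langle\nu,Ps\rangle$ has second moment $1$ and fourth moment at most $3$. By the Paley--Zygmund inequality, its absolute value is at least $1/2$ with probability at least $3/16$. By Markov's inequality, each of the conditions $|Ps|^2\le32t$ and $|Ms|^2\le32\|M\|_F^2$ fails with probability at most $1/32$.

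So all columns meet all three conditions with probability at least $8^{-t}\ge\beta$. In that case $|\det PS|\ge2^{-t}$ and $\|PS\|\le6t$, which gives $\sigma_t(PS)\ge\beta$. Also $\|MS\|_F\le6\sqrt t\,\|M\|_F$.
\end{proof}

\section{TSP for flats of fixed codimension: the algorithm}

We now prove Theorem~\ref{T1}(i). The plan is that of~\cite{D}, with an ellipsoid in place of the rectangle. It is shown there that a plane curve of length $L$ fits in a $w\times h$ rectangle with $w^2+4h^2\le L^2$. A bound on the sum of the squared axes survives in every dimension, and this sum can be minimized efficiently.

\begin{lemma}\label{Lell}
Given flats and half-flats of any dimensions, one can compute in polynomial time a point $o$ and a $d\times d$ matrix $M$ with $\|M\|_F\le3L$, such that the ellipsoid $\{o+Mz:|z|\le1\}$ meets them all.
\end{lemma}
\begin{proof}
Let $F_1,\dots,F_n$ be the regions. Consider the following convex program in the points $o,p_1,\dots,p_n$ and a symmetric matrix $X$:
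\begin{equation}\label{Esdp}
\text{minimize }\tr X\quad\text{subject to}\quad p_i\in F_i,\quad (p_i-o)(p_i-o)^{\top}\preceq X\quad(i\in[n]).
\end{equation}
Let $\gamma:[0,1]\to\RR^d$ be an optimal path, traversed at constant speed. Put $o=\gamma(0)$ and $X=\int_0^1\gamma'\gamma'^{\top}$. Then $\tr X=L^2$. For every vector $u$ and every point $p$ of $\gamma$, the Cauchy--Schwarz inequality gives
$$\langle u,p-o\rangle^2\le\int_0^1\langle u,\gamma'\rangle^2=u^{\top}Xu .$$
Hence the value of~\eqref{Esdp} is at most $L^2$.

Given a feasible solution and a matrix $M$ with $MM^{\top}\succeq X$, we have $\langle u,p_i-o\rangle\le|M^{\top}u|$ for all $u$. This says that $p_i$ lies in the ellipsoid. The choice $M=X^{1/2}$ has $\|M\|_F^2=\tr X$. The factor $3$ leaves room for rounding, which is done in the Appendix.
\end{proof}

It would be too expensive to explore the whole ellipsoid. We explore low-dimensional boxes spanned by signed sums of the columns of $M$; for a related use of random signs see~\cite{NRT}. We may assume $d>c$, by adding a free coordinate if necessary. Take $\Omega$ and $\beta$ from Lemma~\ref{Lsign} with $t=c+1$ and $D=d$. Let $Q=[-1/\beta,1/\beta]^{c+1}$ and $\phi_S(y)=o+MSy$.

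\medskip
\noindent{\bf Algorithm A1.} Compute $o$ and $M$. Then repeat the following two steps until all regions are visited.
\begin{enumerate}
\item Among the $S\in\Omega$ with $\|MS\|_F\le\|M\|_F/\beta$, find one for which $\phi_S(\partial Q)$ meets the most unvisited regions. For each of these regions $F$, select a point of $\partial Q\cap\phi_S^{-1}(F)$.
\item Join the selected points and the origin by a tree, as described below. Traverse its image under $\phi_S$ twice, starting and ending at $o$.
\end{enumerate}

Step 1 requires one linear program for each matrix, region and facet of $Q$. We claim that every round visits at least a $\beta$ fraction of the remaining regions.

Let $F$ be a region, and let $o+Mz\in F$ with $|z|\le1$. The constraints of $F$ have at most $c+1$ normals $a$. Choose a $(c+1)$-projection $P$ whose row space contains all the vectors $M^{\top}a$. Suppose that $S$ satisfies both inequalities of Lemma~\ref{Lsign}. Then $y=(PS)^{-1}Pz$ lies in $Q$. Moreover $P(Sy-z)=0$, so $\langle a,MSy\rangle=\langle a,Mz\rangle$ for each normal $a$. Thus $\phi_S(y)\in F$.

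The set $\phi_S^{-1}(F)\subset\RR^{c+1}$ is defined by $c$ equations and at most one inequality. It therefore contains a ray starting at $y$, and this ray meets $\partial Q$. Averaging over $S$ proves the claim.

Suppose that a round selects $m$ points. We connect them by the classical grid argument (cf.~\cite{Few}). Subdivide each facet of $Q$ into $\lceil m^{1/c}\rceil^c$ equal cubes. Take a spanning tree of the resulting grid on $\partial Q$, and attach the selected points and the origin to their nearest grid nodes. This tree has length $O(m^{1-1/c})$, and $\phi_S$ multiplies lengths by at most $3L/\beta$. Since $c\ge2$, the length of the tour is
$$O(L)\sum_{j\ge0}\big((1-\beta)^jn\big)^{1-1/c}=O(n^{1-1/c})\,L .$$
This proves Theorem~\ref{T1}(i).

\section{TSP for flats of fixed codimension: lower bounds}

We prove part (iii) of Theorem~\ref{T1} first, since its random construction is the simpler one. It suffices to treat flats, because replacing every flat $F$ by $F\times[0,\infty)$ does not change the optimum.

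We reduce from positive 1-in-3 SAT. A formula consists of variables $x_1,\dots,x_N$ and triples $C\subset[N]$. It is satisfiable if some $0/1$ assignment has $\sum_{i\in C}x_i=1$ for all triples. This problem is NP-complete~\cite{Sch}. Under the randomized exponential time hypothesis it has no bounded-error algorithm with running time $2^{o(N)}$, by the sparsification lemma~\cite{IPZ} and the linear-size reduction from 3SAT. We assume throughout that $N$ is large in terms of all constants.

\paragraph{A rank gap.}
Fix $t$. Let $z\in\RR^D$ have one coordinate $z_I$ for each $I\subset[N]$ with $|I|\le4t$. Let $V$ be the subspace given by
$$\sum_{i\in C}z_{I\cup\{i\}}=z_I\qquad\text{for all triples $C$ and all }|I|<4t .$$
The \emph{moment matrix} of $z$ is $H(z)=(z_{I\cup J})_{|I|,|J|\le2t}$. Its order is $D_0\le D=N^{O(t)}$, and $\|H(z)\|\le D\|z\|_\infty$.

A satisfying assignment yields a vector $z^*\in V$, namely $z^*_I=\prod_{i\in I}x_i$. It has
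\begin{equation}\label{Eyes}
z^*_\emptyset=1,\qquad H(z^*)=\chi\chi^{\top},\qquad\text{where }\chi\in\{0,1\}^{D_0}\text{ and }\chi_\emptyset=1 .
\end{equation}
We may thus assume that some $z\in V$ has $z_\emptyset=1$; otherwise we reject the formula at once.

The next lemma is a quantitative form of a known principle: moment matrices of low rank come from true solutions~\cite{CF}. Its proof uses the conditioning step familiar from lift-and-project methods~\cite{SA}. For rank gaps from moment matrices over finite fields, see~\cite{GRT}.

\begin{lemma}\label{Lrank}
There is a constant $\kappa=\kappa(t)>0$ such that, if the formula is unsatisfiable, then $\sigma_t(H(z))\ge\kappa\|z\|_\infty$ for all $z\in V$.
\end{lemma}
\begin{proof}
Let $z\ne0$, and choose $I$ to maximize $|z_I|(2t)^{-|I|}$. Then $|z_I|\ge(2t)^{-4t}\|z\|_\infty$, and $|z_J|\le|z_I|/(2t)$ whenever $|J|<|I|$.

\emph{Case 1: $|I|\ge t$.} Take distinct subsets $J_1,\dots,J_t$ of $I$ of size $\lfloor|I|/2\rfloor$. Consider the submatrix with rows $J_1,\dots,J_t$ and columns $I\setminus J_1,\dots,I\setminus J_t$. Its diagonal entries equal $z_I$. The other entries are indexed by proper subsets of $I$, so they form a matrix of norm at most $|z_I|/2$. Hence $\sigma_t(H(z))\ge|z_I|/2$.

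\emph{Case 2: $|I|<t$.} We multiply polynomials modulo $x_i^2=x_i$. Let $f\mapsto z[f]$ be the linear functional that takes $\prod_{i\in J}x_i$ to $z_J$. Let $f$ be a product of fewer than $2t$ literals $x_i$ or $1-x_i$, with $z[f]\ne0$, and put $\theta_i=z[fx_i]/z[f]$. Since $z\in V$, we have $\sum_{i\in C}\theta_i=1$ for every triple. If every $\theta_i$ were at distance less than $1/3$ from $\{0,1\}$, rounding would satisfy the formula. So for some $i$, both $|z[fx_i]|$ and $|z[f(1-x_i)]|$ are at least $|z[f]|/3$. We \emph{split} $f$ by replacing it with $fx_i$ and $f(1-x_i)$.

Start with $\prod_{i\in I}x_i$ and perform $t-1$ splits. We get products $f_1,\dots,f_t$ of fewer than $2t$ literals, with $f_a^2=f_a$, with $f_af_{a'}=0$ for $a\ne a'$, and with $|z[f_a]|\ge3^{-t}|z_I|$. Let $W$ be the matrix whose columns are their coefficient vectors. Then $\|W\|^2\le t4^t$, and $W^{\top}H(z)W$ is diagonal with entries $z[f_a]$. Hence $\sigma_t(H(z))\ge|z_I|/(t\,12^t)$.
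\end{proof}

\paragraph{Random flats.}
As $r$ varies, the vector $H(z^*)r$ moves along a line. For an unsatisfiable formula, $H(z)r$ always spreads in $t$ dimensions. We turn this difference into a gap in length.

Let $t=c$, $q=2^{\lceil\sqrt N\rceil}$ and $n=q^c$, so that $D=(\log n)^{O(1)}$. Let $\Pi$ be the orthogonal projection onto the affine space $\{z\in V:z_\emptyset=1\}$. Our points are triples $(z,u,y)\in\RR^D\times\RR^{D_0}\times\RR^c$, so $d\le3D$. Choose $r,\lambda_1,\dots,\lambda_c$ independently and uniformly from $\{1/q,2/q,\dots,1\}^{D_0}$. The equations
$$h_j(z,u,y):=\langle\lambda_j,\,H(\Pi z)r-u\rangle-y_j=0\qquad(j\in[c])$$
define a flat of codimension $c$. The instance consists of $n$ independent such flats.

If the formula is satisfiable, then by~\eqref{Eyes} the flat contains $(z^*,\langle\chi,r\rangle\chi,0)$. So a single segment of length at most $D^{3/2}$ meets all the flats.

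Suppose that it is unsatisfiable. Call a point \emph{close} to a flat if $|h_j|\le1/q$ at this point for all $j$. Fix a point and put $e=H(\Pi z)r-u$. For $1/q\le\rho\le1$ we have
\begin{equation}\label{Eprob}
\Pr\big(\|e\|_\infty\le\rho\big)=O\big((D\rho)^c\big),\qquad
\Pr\big(\text{close}\mid r\big)\le\Big(\frac3{\rho q}\Big)^c\ \text{ if }\|e\|_\infty\ge\rho .
\end{equation}
For the first bound, note that $\sigma_c(H(\Pi z))\ge\kappa$, and that $r$ can be coupled with a uniform point of $[0,1]^{D_0}$ at distance at most $\sqrt D/q$. Now apply Observations~\ref{O1} and~\ref{O2}. For the second, fix all entries of $\lambda_j$ except the one that multiplies a largest entry of $e$. At most $2/\rho+1$ of its $q$ values give $|h_j|\le1/q$.

Cut the range of $\|e\|_\infty$ at $1/q,2/q,4/q,\dots,1$. By~\eqref{Eprob}, each part contributes $O(D^c/n)$. So the point is close to a random flat with probability $O(D^c\log n/n)$.

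We need a bound for all points at once. The points close to every flat of a given subfamily form a polyhedron. If it is nonempty, then a minimal face of it is the solution set of at most $d$ equations $h_j=\pm1/q$. So it suffices to examine the least-norm solutions of at most $(2cn+1)^d$ such systems. Each of them depends on at most $d$ flats and is independent of the others. By the Chernoff bound, with probability at least $3/4$, every point is close to only $O(D^c\log n)$ flats.

The functions $h_j$ are $3D^2$-Lipschitz. Hence every ball of radius $\delta=1/(3D^2q)$ meets only $O(D^c\log n)$ flats. An optimal path is covered by at most $L/\delta+1$ such balls, so $L\ge n^{1-1/c}/(\log n)^{O(1)}$. For large $K$, an algorithm as in Theorem~\ref{T1}(iii) would therefore decide satisfiability in randomized time $n^{O(1)}=2^{O(\sqrt N)}$. This proves part (iii).

\paragraph{Evasive lists.}
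For part (ii) we need explicit substitutes for the random vectors. Let $b\ge2$ be an integer. A list of $b^t$ points $w_i$ in the unit ball is \emph{$(t,b,\eta)$-evasive} if, for every $t$-projection $P$, every ball of radius $1/b$ contains at most $b^\eta$ of the points $Pw_i$. This is a metric analogue of the subspace-evasive sets over finite fields~\cite{DL}. By Observation~\ref{O1}, such a list satisfies
\begin{equation}\label{Ecount}
\#\{i:|Yw_i-y|\le\rho\}\le(1+2\rho b/\sigma)^t\,b^\eta\qquad\text{whenever }\sigma_t(Y)\ge\sigma .
\end{equation}
We make long lists from short ones by using their members as digits.

\begin{lemma}\label{Ldigit}
Let $(w_i)$ be a $(t,b,\eta)$-evasive list in $\RR^{m'}$. For each word $\omega$ of length less than $\ell$ over the alphabet $[b^t]$, let $T_\omega:\RR^{m'}\to\RR^m$ be a linear map of norm at most $1$. Define points in the unit ball of $\RR^m$ by
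$$v_{i_1\dots i_\ell}=\frac12\sum_{j=1}^{\ell}b^{1-j}\,T_{i_1\dots i_{j-1}}w_{i_j}.$$
Let $P$ be a $t$-projection and $0<\sigma\le1$. Call $\omega$ \emph{bad} if $\sigma_t(PT_\omega)<\sigma$, and suppose that at most $Z$ words are bad. Then the number of points $Pv_{i_1\dots i_\ell}$ in any ball of radius $b^{-\ell}$ is at most
$$(1+Zb^t)\big((9/\sigma)^t\,b^\eta\big)^\ell .$$
\end{lemma}
\begin{proof}
Fix the ball. Call a word \emph{live} if it is a prefix of a word of length $\ell$ whose projected point lies in the ball. Let $\omega$ be a word of length $j-1$ that is not bad. The terms after the $j$th have total norm at most $b^{-j}$, and the radius of the ball is at most $b^{-j}$. So if $\omega i$ is live, then $PT_\omega w_i$ lies in a ball of radius $4/b$ that depends only on $\omega$. By~\eqref{Ecount}, there are at most $\Lambda=(9/\sigma)^tb^\eta$ such letters $i$.

Hence at most $\Lambda^\ell$ live words of length $\ell$ have no bad proper prefix. Any other one is determined by its longest bad proper prefix, the next letter, and one of at most $\Lambda^\ell$ continuations.
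\end{proof}

We also use extractors, which Zuckerman~\cite{Z} applied to derandomize the tight hardness of clique and coloring. Guruswami, Umans and Vadhan~\cite{GUV} give explicit extractors for $s$-bit sources of any min-entropy, with any constant error, seed length $O(\log s)$, and output length at least half the min-entropy. We need the following consequence. To obtain it, take min-entropy $\lfloor\log_2b\rfloor$ and error $\beta/3$, and reduce the output modulo $|\Omega|$.

\begin{lemma}[\cite{GUV}]\label{Lext}
Fix $\beta>0$. Let $U$ and $\Omega$ be finite sets and let $2|\Omega|^2\le b\le|U|$. In time $|U|^{O(1)}$ one can assign to each element of $U$ a list of $h=(\log|U|)^{O(1)}$ members of $\Omega$, so that every subset of $\Omega$ of size at least $\beta|\Omega|$ is missed by fewer than $b$ of the lists.
\end{lemma}

\begin{lemma}\label{Leva}
For all $t\ge1$ and $\eta>0$ there is a constant $A(t,\eta)$ such that, given $m\ge\max(t,2)$ and $b\ge m^{A(t,\eta)}$, a rational $(t,b,\eta)$-evasive list in $\RR^m$ can be computed in time $b^{O(1)}$.
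\end{lemma}
\begin{proof}
\emph{Step 1: increasing $b$.} Suppose that we have a $(t,b_0,\eta)$-evasive list with $b_0^\eta\ge9^t$. Let $b\ge b_0$ satisfy $b^\eta\ge(3b_0)^t$, and let $\ell$ be the least integer with $b_0^\ell\ge b$. Apply Lemma~\ref{Ldigit} with all $T_\omega$ equal to the identity, $\sigma=1$ and $Z=0$. A ball of radius $b_0^{-\ell}$ then contains at most $b_0^{2\eta\ell}\le b^{4\eta}$ projected points. A ball of radius $1/b$ is covered by $(3b_0)^t\le b^\eta$ such balls. So any $b^t$ of the new points form a $(t,b,5\eta)$-evasive list. It is therefore enough to treat, for each $\eta$, the single value $b=m^a$ with $a$ a sufficiently large constant.

\emph{Step 2: exhaustive search.} Let $b=m^a$, and choose $b^t$ points independently and uniformly in $[0,1/m]^m$. Consider pairs $(P,y)$, where $P$ is a $t$-projection and $|y|\le2$. By Observation~\ref{O2}, the expected number of points $w$ with $|Pw-y|\le3/b$ is at most $(6m^2)^t$. The pairs have a $(1/b)$-net of size $b^{O(tm)}$ in the metric $\|P-P'\|+|y-y'|$. For large $a$, the Chernoff bound shows that with positive probability the count is at most $b^\eta$ for all pairs in the net. Then it is at most $b^\eta$ for every projection and every ball of radius $2/b$.

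Rounding the coordinates down to multiples of $1/(bm)$ moves each point by at most $1/b$, and so leaves an evasive list. We try all lists on this grid. Failure to be evasive is an existential statement over the reals of size $m^{O(1)}$, which can be decided in polynomial space~\cite{C}. The search takes time $2^{m^{O(1)}}$.

\emph{Step 3: reducing the dimension.} Suppose that the lemma holds, for every $\eta$, with running time $b^{O(1)}+\tau(m)$. We show that it holds with running time $b^{O(1)}+\tau((\log m)^{O(1)})$.

Let $\eta\le1$, $\ell=\lceil3(t+2)/\eta\rceil$ and $b=m^a$, with $a$ large. Take $\Omega$ and $\beta$ from Lemma~\ref{Lsign} in dimension $m$. Apply Lemma~\ref{Lext} to the set $U$ of words of length less than $\ell$ over $[b^t]$. If $\omega$ receives the matrices $S_1,\dots,S_h$, put
$$T_\omega=\frac1{htm}\,[\,S_1\,|\cdots|\,S_h\,].$$
This map has norm at most $1$. For every $t$-projection $P$, fewer than $b$ words are bad for $\sigma=\beta/(htm)$.

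Since $h=(\log b)^{O(1)}$, for large $a$ we have $(9/\sigma)^t\le b^{\eta/3}$, and our supposition provides a $(t,b,\eta/3)$-evasive list in $\RR^{ht}$. The bound of Lemma~\ref{Ldigit} is then at most $b^{t+2}b^{2\eta\ell/3}\le b^{\eta\ell}$. We have obtained a $(t,b^\ell,\eta)$-evasive list in $\RR^m$, which is enough by Step 1.

Steps 1 and 2 give $\tau(m)=2^{m^{O(1)}}$. Two applications of Step 3 reduce this to $2^{(\log\log m)^{O(1)}}=O(m)$.
\end{proof}

\paragraph{Explicit flats.}
Evasive lists can replace both $r$ and the $\lambda_j$, but taking all combinations would produce too many flats. Instead, each letter of a word will serve twice: it selects a vector $r$, and it selects coefficients for the tests chosen by the earlier letters. We also replace the variable $u$ by separate copies of $z$, one for each guess of the values $\langle\chi,r\rangle$. This makes the tests homogeneous, so that they work equally well far from the origin. We first construct single equations.

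\begin{lemma}\label{Lone}
Fix $0<\eta<1$. From the formula one can compute in polynomial time a list of $q\ge N$ affine $1$-Lipschitz functions on $\RR^m$, where $m\le q^\eta$, such that:
\begin{itemize}
\item[{\rm(a)}] If the formula is satisfiable, then there are at most $q^\eta$ points, of norm at most $q^\eta$, such that every function vanishes at one of them.
\item[{\rm(b)}] Otherwise, for all $\xi\in\RR^m$ and $y\in\RR$, at most $q^{3\eta}$ of the functions $f$ satisfy $|f(\xi)-y|\le q^{-1-\eta}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\ell=\lceil2/\eta\rceil$ and $t=\lceil7\ell\max(1/\eta,A(1,\eta))\rceil$. This determines $V$, $H$, $D$ and $D_0$. Let $b=D^a$ for a constant integer $a\ge\max(2,A(t,1))$, and put $B=b^t$ and $q=B^\ell$. Note that $b^{7\ell}\le B^\eta$.

Let $Y(z)=H(z)/D$, so that $\|Y(z)\|\le|z|$. Take a $(t,b,1)$-evasive list in $\RR^{D_0}$, and round its coordinates toward zero to multiples of $b^{-3}$. Call the resulting points $r_1,\dots,r_B$. Each has moved by at most $b^{-2}$.

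Let $G$ be the set of multiples of $b^{-3}$ in $[-b,b]$; thus $|G|\le b^5$. A point of $\RR^m$ is a tuple $\xi=(z_g)_{g\in G^\ell}$ of vectors in $\RR^D$, so $m\le b^{6\ell}\le q^\eta$. Let $\Pi$ now denote the orthogonal projection onto the nonempty affine space
$$\mathcal A=\Big\{\xi:\ z_g\in V\text{ for all }g,\quad\sum_g(z_g)_\emptyset=1\Big\}.$$
Let $e_\emptyset\in\RR^{D_0}$ be the unit vector indexed by $\emptyset$. For $j\in[\ell]$ and $i\in[B]$, define a linear map of norm at most $2b$ by
$$R_{j,i}\,\xi=\big(Y(z_g)(r_i-g_je_\emptyset)\big)_{g\in G^\ell}.$$
For a word $\omega=i_1\dots i_j$ with $j<\ell$, let
$$R_\omega\xi=\frac1{2b\ell}\,(R_{1,i_1}\xi,\dots,R_{j,i_j}\xi,0,\dots,0)\in\RR^{\ell m},\qquad T_\omega=R_\omega^{\top}.$$
Then $\|T_\omega\|\le1$. Since $\ell m\le b^{7\ell}$, Lemma~\ref{Leva} provides a $(1,B,\eta)$-evasive list in $\RR^{\ell m}$. From this list and the maps $T_\omega$, Lemma~\ref{Ldigit} defines $q$ vectors $v_{i_1\dots i_\ell}$ in the unit ball. Our functions are $\xi\mapsto\langle v_{i_1\dots i_\ell},\Pi\xi\rangle$.

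(a) For $g\in G^\ell$, let $\xi^g\in\mathcal A$ have $z_g=z^*$ and all other blocks zero. These are at most $b^{5\ell}\le q^\eta$ points, of norm at most $\sqrt D\le q^\eta$. Given a word $i_1\dots i_\ell$, choose $g_j=\langle\chi,r_{i_j}\rangle\in G$. By~\eqref{Eyes}, $R_{j,i_j}\xi^g=0$ for all $j$. So $\xi^g$ is orthogonal to the image of $T_\omega$ for every proper prefix $\omega$ of the word, and the function vanishes at $\xi^g$.

(b) We may assume $\xi\in\mathcal A$. Then $|\xi|\ge|G|^{-\ell/2}\ge q^{-\eta}$. Choose $g$ for which $|z_g|$ is largest, so that $|z_g|\ge b^{-3\ell}|\xi|$. By Lemma~\ref{Lrank},
$$\sigma_t(Y(z_g))\ge\kappa D^{-3/2}|z_g|\ge|z_g|/b .$$
Call a letter $i$ \emph{exceptional} at position $j$ if $|Y(z_g)(r_i-g_je_\emptyset)|<|z_g|/b^2$. For such a letter, the unrounded point satisfies the same inequality with $2|z_g|/b^2$ on the right. By~\eqref{Ecount}, each position has at most $5^tb\le b^2$ exceptional letters.

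Apply Lemma~\ref{Ldigit} to the $1$-projection $P=\xi^{\top}/|\xi|$, with $\sigma=b^{-6\ell}$. If some letter of $\omega$ is not exceptional at its position, then
$$\sigma_1(PT_\omega)=\frac{|R_\omega\xi|}{|\xi|}\ge\frac{b^{-3\ell-2}}{2b\ell}\ge\sigma .$$
Hence at most $\sum_{j<\ell}b^{2j}\le b^{2\ell}$ words are bad. The number of functions with $|f(\xi)-y|\le|\xi|/q$ is therefore at most
$$(1+b^{2\ell}B)\big(9b^{6\ell}B^\eta\big)^\ell\le B^2B^{2\eta\ell}\le q^{3\eta}.$$
Since $|\xi|/q\ge q^{-1-\eta}$, this proves (b).
\end{proof}

Now let $0<\eps<1/2$ and apply Lemma~\ref{Lone} with $\eta=\eps/7$. We work in $(\RR^m\times\RR)^c$, with coordinates $(\xi_1,y_1,\dots,\xi_c,y_c)$. For every $c$-tuple $(f_1,\dots,f_c)$ of functions from the list, take the flat
$$f_1(\xi_1)=y_1,\quad\dots,\quad f_c(\xi_c)=y_c .$$
These are $n=q^c$ flats of codimension $c$, and $d=c(m+1)\le n^\eps$.

If the formula is satisfiable, form all $c$-tuples of the points in (a), and set all $y_j=0$. This gives at most $n^\eta$ points of norm at most $\sqrt c\,q^\eta$, and every flat contains one of them. A tour through these points in any order has length at most $2\sqrt c\,q^\eta n^\eta\le n^{2\eta}$.

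If it is unsatisfiable, let $\delta=q^{-1-\eta}/2$. When a flat meets a ball of radius $\delta$, the center satisfies $|f_j(\xi_j)-y_j|\le2\delta$ for all $j$. By (b), the ball meets at most $n^{3\eta}$ flats. An optimal path is covered by at most $L/\delta+1$ such balls, so
$$L\ge\delta\,(n^{1-3\eta}-1)\ge n^{1-1/c-4\eta}.$$
The two cases differ by a factor of at least $n^{1-1/c-6\eta}>n^{1-1/c-\eps}$. This proves part (ii), and with it Theorem~\ref{T1}.

\section{TSP for flats of fixed dimension}

We turn to Theorem~\ref{T2}. As in~\cite{DT}, we reduce the problem to group Steiner tree. That problem asks for a shortest tree in a weighted graph that touches each of $n$ given vertex sets. On graphs with $v$ vertices it has a randomized polynomial-time $O(\log^2v\log n)$-approximation~\cite{GKR,FRT}.

The difficulty, pointed out in~\cite{DT}, is that all good tours may lie very far from the smallest ball that meets the flats. We avoid it by measuring a translation by how much it changes the offsets to the flats, rather than by its length.

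Let $F_1,\dots,F_n$ be the flats, and let $\pi_i$ be the orthogonal projection onto $F_i$. Define an affine map $\psi:F_1\to\RR^{nd}$ by $\psi(x)=(x-\pi_i(x))_{i\in[n]}$. Its image has dimension at most $k$. By Lemma~\ref{Lell} we have $L\le2n\|M\|_F\le6nL$, so we can compute a rational $\lambda$ with $L\le\lambda\le7nL$. Put $\delta=\lambda/(7n^2)\le L/n$.

\medskip
\noindent{\bf Algorithm A2.}
\begin{enumerate}
\item Choose grid points in $\psi(F_1)$ so that every point of $\psi(F_1)$ of norm at most $n\lambda$ is within $\delta$ of one of them. Let $\mathcal O\subset F_1$ contain one preimage of each.
\item For each $o\in\mathcal O$ and $i\in[n]$, choose grid points in $F_i$ so that every point of $F_i$ within $2\lambda$ of $o$ is within $\delta$ of one of them. Put them in the $i$th group.
\item Approximate the group Steiner tree in the complete Euclidean graph on the points of Step 2, and traverse the tree twice.
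\end{enumerate}

All grids have dimension at most $k$, so the graph has $n^{O(k)}$ vertices. It remains to show that it has a path of length $O(L)$ that touches every group.

Let an optimal path visit $F_i$ at $p_i$. Then $|\psi(p_1)|\le\sqrt n\,L\le n\lambda$, so some $o\in\mathcal O$ has $|\psi(o)-\psi(p_1)|\le\delta$. The $i$th block of $\psi(o)-\psi(p_1)$ is the component of $o-p_1$ normal to $F_i$. Therefore the translated point $p_i'=p_i+o-p_1$ is within $\delta$ of $F_i$. Also $|\pi_i(p_i')-o|\le L+\delta\le2\lambda$. So the $i$th group has a point within $2\delta$ of $p_i'$. Visiting these points in the order of the optimal path costs at most $L+4n\delta\le5L$. This proves Theorem~\ref{T2}.

\section{Final remarks}

For flats of fixed codimension $c\ge2$, the ratio is polylogarithmic in every fixed dimension. Under the hypothesis of Theorem~\ref{T1}(iii), it is already nearly $n^{1-1/c}$ in polylogarithmic dimension. Two questions suggest themselves.

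\begin{itemize}
\item[(1)] Where does the change occur? In particular, can a polylogarithmic ratio be achieved in time $f(d)\,n^{O(1)}$ for some function $f$?
\item[(2)] Can the ratio $O(n^{1-1/c})$ be improved by a power of $\log n$ in polynomial time?
\end{itemize}

\section*{Appendix}

\paragraph{Rounding in Lemma~\ref{Lell}.}
By linear programming, find the least $\rho$ for which there are points $p_i\in F_i$ with $\|p_i-p_1\|_\infty\le\rho$ for all $i$. It is positive, since the regions have no common point. Scale the input so that $\rho=1$. Then $1\le L\le2nd$. Let $s$ be the bit size of the scaled input.

Consider a path of length at most $2nd$ through points $p_i\in F_i$. The vectors $x$ with $x+p_i-p_1\in F_i$ for all $i$ form a nonempty polyhedron. Its constraints have the input normals, and right-hand sides bounded by $2^{s^{O(1)}}$. By Cramer's rule it contains a point of norm at most $2^{s^{O(1)}}$. So the path can be translated into a fixed box of this size while still visiting every region. In particular, an optimal path exists in that box.

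The function
$$\Phi=\tr X+d\cdot\max\Big\{0,\ \max_i\max_{|u|=1}\big(\langle u,p_i-o\rangle^2-u^{\top}Xu\big)\Big\}$$
is convex, and can be evaluated to any given precision in polynomial time. Consider the rational polytope given by $p_i\in F_i$ and a bound $2^{s^{O(1)}}$ on all variables. The minimum of $\Phi$ over it is at most $L^2$. The ellipsoid method~\cite{GLS} finds a rational point of this polytope with $\Phi\le L^2+1$.

Adding a suitable rational multiple of the identity matrix $I$ to $X$ gives a feasible solution of~\eqref{Esdp} with $\tr X\le L^2+2$. Finally, approximate $(X+I/d)^{1/2}$ by a rational matrix $M$ so that $\|MM^{\top}-X-I/d\|\le1/d$. Then $MM^{\top}\succeq X$ and $\|M\|_F^2\le L^2+4\le9L^2$.

\end{document}
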